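# Minimax Learning Rates for Nonconvex Pairwise Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise learning covers ranking, metric learning and AUC maximization. For nonconvex losses whose population risk is gradient dominated, Li and Liu proved excess risk bounds of order $1/n$, and of order $1/n^2$ under low noise. Their theorem needs a sample size proportional to the dimension, as well as exponential moments. We determine the minimax high-probability rate under second-moment assumptions alone. The upper bound is dimension-free, allows many minimizers, and requires neither stability nor curvature of the empirical risk. Its $1/n$ term involves only the first Hoeffding projection of the gradient, while the rest of the noise enters at order $1/n^2$. Lower bounds match every term, and the sample size threshold, up to absolute constants (one of them in an exponent). The rate is attained by a robust variance-reduced method. A change of algorithm is necessary: we show that the linear dependence on the dimension cannot be removed for empirical risk minimization.

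## 1 Introduction

In pairwise learning, the loss $f(w;z,z')$ of a model $w\in\mathbb R^d$ is evaluated on two examples. The goal is to minimize $F(w)=\mathbb E f(w;z,z')$ from a sample $S$ of size $n$. The empirical risk $F_S$, the average of $f$ over all ordered pairs of distinct examples, is a U-statistic, so its terms are dependent.

Li and Liu [1] studied this problem when $F$ satisfies the Polyak–Łojasiewicz (PL) condition with parameter $\mu$. Write $t=\log(4/\delta)$. Suppose that the gradient increments are $\gamma_0$-sub-exponential on a domain of radius $R$, and that
$$n\gtrsim \gamma_0^2\mu^{-2}\big(d+t+\log\log(nR)\big).$$
Their main theorem [1, Theorem 3] gives, with probability $1-\delta$ and for all $w$ in the domain,
$$
\|\nabla F(w)\|\lesssim\|\nabla F_S(w)\|+\sqrt{\frac{Vt}{n}}+\frac{D_*t+\mu}{n}. \tag{1}
$$
Here $V$ and $D_*$ are the second moment and the Bernstein parameter of the gradient at the optimum. From (1) they derive rates for empirical risk minimization (ERM), gradient descent (GD) and stochastic gradient descent (SGD).

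Three questions remain. First, must the sample size grow with $d$? Second, is $Vt/n$ the right leading term for the excess risk? It is what $n/2$ disjoint pairs would give, so it shows no benefit from the other pairs. Third, which of the moment assumptions and remainder terms are necessary?

Our contributions are as follows.

- We give an algorithm (Theorem 3) that, for $n\gtrsim(\beta^2+\gamma^2t)/\mu^2$, achieves with probability $1-\delta$
$$
F(\hat w)-\min F\lesssim\frac{\sigma_1^2+\nu_1^2t}{\mu n}+\frac{t(\sigma_2^2+\nu_2^2t)}{\mu n^2}+\frac{G^2}{\mu}e^{-cn\mu^2/\beta^2}.
$$
Here $\beta$ and $\gamma$ are total and directional mean-square smoothness constants, $\sigma_j^2$ and $\nu_j^2$ are the total and directional variances of the $j$-th Hoeffding component of the gradient at the minimizers, and $G$ is the initial gradient norm.
- We prove that no learner can improve any of these terms, or the threshold on $n$, beyond absolute constants (Theorem 4).
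- We prove that ERM, and inequality (1) itself, can fail unless $n\gtrsim d\beta^2/\mu^2$, even for uniformly $\beta$-smooth losses with no noise at the optimum (Theorem 5).

Section 2 reviews earlier work, Section 3 states the results, Section 4 proves them, and Section 5 concludes. The appendices contain a comparison table and the auxiliary lemmas.

## 2 Related Work

One approach to pairwise learning is uniform convergence. Clémençon, Lugosi and Vayatis [2] showed that the variance of the first Hoeffding projection governs fast rates in ranking. Lei, Liu and Ying [3] proved uniform convergence of pairwise gradients. Li and Liu [1], the closest work to ours, sharpened it using the localization method of Xu and Zeevi [4]. Our example against ERM adapts an idea of Feldman [5], who placed independent perturbations on an exponentially large packing.

A second approach is algorithmic stability. It gives an expected rate $n^{-2/3}$ for pairwise SGD under PL [3]. For pointwise losses, Zhu et al. [6] obtained dimension-free low-noise rates of order $1/n^2$ up to logarithms. Nguyen-Cung and Nguyen [7] removed the $\log n$ factors and also treated ERM under an empirical PL condition. These results need a stable algorithm or curvature of the empirical risk. We assume neither.

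A third approach is stochastic approximation. Jiang and Pananjady [8] use variance reduction under mean-square smoothness for strongly convex pointwise risks. They obtain instance-dependent bounds in expectation that are optimal up to logarithms, prove a necessary sample size threshold, and show that ERM can be suboptimal. Zhang et al. [9] obtain sharp rates in terms of total and directional moments for nonsmooth convex problems. Under PL, Ou and Wang [10] show that independent noisy gradient queries incur an extra condition-number factor; see also [11]. We avoid that factor by evaluating each pair at two points.

Several of our tools are borrowed.

- The gradient estimator applies the method of Lugosi and Mendelson [12] to block U-statistics. Joly and Lugosi [13] used medians of U-statistics for scalar kernels, including degenerate ones.
- The descent routine follows SARAH [14] and SPIDER [15]. Clipping was combined with variance reduction in [16].
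- The robust increments use the PAC-Bayesian method of Catoni and Giulini [17]. Time-uniform versions of that method appear in [18].
- We reuse a validation sample by counting its possible decisions, as in Blum and Hardt [19].

The new parts are a way to combine these tools with no logarithmic loss, and the matching lower bounds, especially those for the degenerate and exponential terms.

## 3 Main Results

### 3.1 Preliminaries

The examples $z,z',z_1,\dots,z_n$ are independent with law $P$. The loss is differentiable in $w$, and $\nabla F=\mathbb E\nabla f$. The problem is unconstrained, as are the GD and SGD iterations in [1], and our assumptions are imposed on all of $\mathbb R^d$. Put
$$
g(w;z,z')=\tfrac12\big(\nabla f(w;z,z')+\nabla f(w;z',z)\big),\qquad \Gamma(w)=\|\nabla F(w)\|.
$$
We often omit $z,z'$. The letters $c,C$ denote positive absolute constants that may change from line to line, and numbered constants are fixed. Ties are broken by a fixed measurable rule.

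**Assumption 1 (Mean-square smoothness).** There are $0<\gamma\le\beta$ such that, for all $w,w'$ and all unit vectors $u$,
$$
\mathbb E\|g(w)-g(w')\|^2\le\beta^2\|w-w'\|^2,\qquad
\mathbb E\langle u,g(w)-g(w')\rangle^2\le\gamma^2\|w-w'\|^2 .
$$

**Assumption 2 (PL condition).** The risk $F$ attains its minimum $F^*$, and $F(w)-F^*\le\Gamma(w)^2/(2\mu)$ for all $w$, where $0<\mu\le\gamma$.

At a minimizer $w^*$ the kernel $g$ has mean zero. Its Hoeffding decomposition is
$$
g(w^*;z,z')=g_1(z)+g_1(z')+g_2(z,z'),\qquad g_1(z)=\mathbb E[g(w^*;z,z')\mid z].
$$

**Assumption 3 (Variance at the minimizers).** For $j=1,2$ there are $0\le\nu_j\le\sigma_j$ such that, at every minimizer and for all unit $u$,
$$\mathbb E\|g_j\|^2\le\sigma_j^2,\qquad \mathbb E\langle u,g_j\rangle^2\le\nu_j^2 .$$

**Remark 1.** Assumption 1 makes $F$ $\gamma$-smooth, so $\mu\le\gamma$ is automatic unless $F$ is constant. Uniform $\beta$-smoothness of $f$ gives Assumption 1 with $\gamma=\beta$. The sub-exponential assumption of [1] gives it with $\gamma^2=2\gamma_0^2$ and $\beta^2=2d\gamma_0^2$.

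Assumption 3 holds with $\sigma_j^2=\nu_j^2=V$, where $V=\sup_{w^*}\mathbb E\|\nabla f(w^*)\|^2$. Taking the supremum is no extra restriction relative to [1]. The proof of (1) uses $\Gamma(w)\ge\mu\|w-w^*\|$ for one fixed $w^*$, which forces the minimizer to be unique.

Assumptions 1–3 are in force in Theorems 1–3. For $s\ge1$ define
$$
N(s)=\frac{\beta^2+\gamma^2s}{\mu^2},\qquad
\varepsilon(m,s)^2=\frac{\sigma_1^2+\nu_1^2s}{m}+\frac{s(\sigma_2^2+\nu_2^2s)}{m^2}.
$$
We have $N(s)\ge s$. Moreover, for $a,b\ge1$,
$$
m'\ge m/a,\quad s'\le bs\quad\Longrightarrow\quad\varepsilon(m',s')\le ab\,\varepsilon(m,s). \tag{2}
$$

### 3.2 Estimation of Gradients

Given $m$ examples and a *level* $s\ge1$, form $k=\lceil c_0s\rceil$ disjoint groups of size $\lfloor m/k\rfloor$, where $c_0$ is the constant of Lemma 2 in Appendix B. In each group, average $g(w;\cdot,\cdot)$ over all pairs. Let $v(w)$ be the mean estimator of Lemma 2 applied to these $k$ averages.

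**Theorem 1.** There is an absolute constant $C_0$ such that, if $m\ge C_0N(s)$, then for each fixed $w$, with probability at least $1-e^{-s}$,
$$
\|v(w)-\nabla F(w)\|\le\frac{\Gamma(w)}{100}+C_0\,\varepsilon(m,s).
$$

We call $q(w)=\|v(w)\|$ the *score* of $w$.

### 3.3 Variance-Reduced Descent

The next routine estimates the gradient once and then tracks its directional components along a path. Let $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$, and define
$$
\Psi_\lambda(u,x)=\lambda^{-1}\,\mathbb E_{\theta\sim\rho_u}\psi(\lambda\langle\theta,x\rangle),\qquad
\rho_u=\mathcal N\big(u,(\gamma/\beta)^2I_d\big).
$$

**Algorithm 1: $\mathrm{Descend}(w,B,s)$**, for a block $B$ of $m$ examples.

1. Compute $v=v(w)$ at level $s+1$ from the first $\lfloor m/2\rfloor$ examples. Put $r=\|v\|$. If $r=0$, return $w$.
2. Form $T=\lfloor m/4\rfloor$ disjoint pairs $\zeta_1,\dots,\zeta_T$ from the other examples. Set
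$$
\eta=\frac{16r}{\mu T},\qquad \lambda=\frac{\sqrt{\beta^2+\gamma^2(s+1)}}{\gamma^2\eta\sqrt T},\qquad x_0=w,\qquad L_0(u)=\langle u,v\rangle .
$$
3. For $i=1,\dots,T$:
   - Let $u_i$ maximize $L_{i-1}$ on the unit sphere. If $L_{i-1}(u_i)\le r/8$, return $x_{i-1}$.
   - Set $x_i=x_{i-1}-\eta u_i$ and $X_i=g(x_i;\zeta_i)-g(x_{i-1};\zeta_i)$.
   - Set $L_i(u)=L_{i-1}(u)+\Psi_\lambda(u,X_i)$.
4. Return $w$.

**Theorem 2.** There is an absolute constant $C_1$ such that, if $s\ge1$ and $m\ge C_1N(s)$, then for each fixed $w$, with probability at least $1-e^{-s}$, the output $w^+$ satisfies
$$
\Gamma(w^+)\le\max\{\Gamma(w)/4,\ C_1\varepsilon(m,s)\}. \tag{3}
$$
If $\gamma=\beta$, the same holds with $\Psi_\lambda(u,x)$ replaced by $\langle u,x\rangle\min\{1,\tau/\|x\|\}$, where $\tau=\beta\eta\sqrt{T/(s+1)}$.

### 3.4 Optimal Learning Rates

Running Algorithm 1 repeatedly at level $t$ would cost $N(t)$ examples per call, which is too many. We therefore let individual calls fail, and use scores to discard their outputs. The first phase below removes the dependence on the starting point. The second phase uses growing blocks to reach the optimal noise level.

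**Algorithm 2.** The inputs are $S$, a starting point $w_0$, and $\beta,\gamma,\mu,\delta$. Take disjoint subsamples $S_1,\dots,S_4$ of size $n_0=\lfloor n/4\rfloor$. With $C_2$ a large absolute constant, set
$$
t=\log(4/\delta),\qquad K=\Big\lfloor\frac{n\mu^2}{C_2\beta^2}\Big\rfloor,\qquad J=\lceil\log_3K\rceil .
$$

*Phase I.* Take disjoint blocks $B_1,\dots,B_K\subset S_1$ of size $m=\lfloor n_0/K\rfloor$, and put $s=2+2t/K$. Compute scores from $S_2$ at level $K+t$. For $k=1,\dots,K$:

1. Compute $y_k=\mathrm{Descend}(w_{k-1},B_k,s)$.
2. Let $w_k$ be whichever of $w_{k-1}$ and $y_k$ has the smaller score.

*Phase II.* Start from $w_K$, with all indices of $S_3$ unmarked. Compute scores from $S_4$ at level $3t$. Put
$$
m_j=\Big\lfloor\frac{n_0}{2^{j+1}}\Big\rfloor,\qquad
b_j=\begin{cases}2^j,&t\ge J^2,\\1,&t<J^2,\end{cases}\qquad
s_j=1+\frac{2t+j}{b_j}.
$$
For $j=J,J-1,\dots,1$:

1. Cut the first $b_jm_j$ unmarked indices of $S_3$ into $b_j$ consecutive blocks of size $m_j$.
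2. Run $\mathrm{Descend}$ from the current point on each block, at level $s_j$.
3. Move to the output with the smallest score, and mark only the block that produced it.

Return the final point $\hat w$.

At most $n_0/2$ indices are ever marked and $b_jm_j\le n_0/2$, so the required blocks always exist.

**Theorem 3 (Main theorem).** Let $\delta\in(0,1)$ and $\Gamma(w_0)\le G$. If $n\ge2C_2N(t)$, then with probability at least $1-\delta$,
$$
\|\nabla F(\hat w)\|\le C\varepsilon(n,t)+Ge^{-cn\mu^2/\beta^2}.
$$
On the same event,
$$
F(\hat w)-F^*\le\frac C\mu\left(\frac{\sigma_1^2+\nu_1^2t}{n}+\frac{t(\sigma_2^2+\nu_2^2t)}{n^2}+G^2e^{-cn\mu^2/\beta^2}\right). \tag{4}
$$

**Remark 2.** The algorithm does not use $G$, $\sigma_j$ or $\nu_j$. One may always take $\gamma=\beta$ and use the clipped version in Theorem 2. Each $L_i$ is then linear, so its maximizer is explicit. With the mean estimator of [20], the whole algorithm then runs in polynomial time. For $\gamma<\beta$ we make no computational claim.

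**Remark 3.** We compare Theorem 3 with (1).

*Sample size.* For uniformly smooth losses, with $\kappa=\beta/\mu$, the threshold drops from $\kappa^2(d+t+\log\log(nR))$ to $\kappa^2t$. The exponential term is below the remainder $\mu/n$ of (1) once $n\gtrsim\kappa^2\log(e+nG/\mu)$. Under the sub-exponential assumption, our threshold is at most of order $\gamma_0^2(d+t)/\mu^2$.

*Rate.* By Remark 1 we may always arrange $\varepsilon(n,t)^2\le4Vt/n$, and no Bernstein parameter appears. One may also take $w_0$ to be an estimator from [1], computed on a separate half of the data. Then $G$ is bounded by (1), so wherever both results apply ours is never worse, up to constants.

*Degeneracy.* If $\sigma_1=0$, the rate is $O(t^2/n^2)$ without a low-noise condition. For example, take $f=(w-zz')^2/2$ with $z$ a uniform random sign. Then $V=1$ and $\sigma_1=0$, and (1) gives only $O(t/n)$.

**Corollary 1.** Suppose that every $f(\cdot;z,z')$ is nonnegative and $\beta$-smooth, and that $F$ satisfies Assumption 2 with $\gamma=\beta$. If $n\ge C\kappa^2t$, the polynomial-time version of Algorithm 2 satisfies, with probability at least $1-\delta$,
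$$
F(\hat w)-F^*\le C\kappa\Big(\frac{F^*t}{n}+\big(F(w_0)-F^*\big)e^{-cn/\kappa^2}\Big).
$$

**Remark 4.** For $F^*=O(1/n)$ this rate is $O(t/n^2)$. The corresponding rates in [1] are $O(t^2/n^2)$ for ERM and GD, and $O(t^3\log n/n^2)$ for SGD with $n^2$ steps. Unlike those bounds, Corollary 1 keeps improving as $F^*$ decreases, and it is exponentially small when $F^*=0$.

### 3.5 Lower Bounds

A *learner* is any possibly randomized rule that sees $S$ and knows the loss and all the parameters, but does not know $P$.

**Theorem 4.** Let $2\mu\le\gamma\le\beta$, $G>0$, $0<\delta\le1/40$ and $n\ge1$. For $j=1,2$, suppose that either $0<\nu_j\le\sigma_j$ or $\nu_j=\sigma_j=0$. For every learner there is a problem in some finite dimension, satisfying Assumptions 1–3 and $\Gamma(0)\le G$, on which, with probability greater than $\delta$,
$$
F(\hat w)-F^*\ge\frac c\mu\min\Big\{G^2,\ \varepsilon(n,t)^2+G^2e^{-4n\mu^2/\beta^2}\Big\}.
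$$
If $n\le N(t)/16$, the right side can be replaced by $cG^2/\mu$.

**Remark 5.** The output $\hat w=0$ has excess risk at most $G^2/(2\mu)$, which explains the minimum. By Theorems 3 and 4, the number of examples needed for excess risk $\Delta\le cG^2/\mu$ is, up to an absolute constant factor,
$$
\frac{\beta^2}{\mu^2}\log\frac{G^2}{\mu\Delta}+\frac{\gamma^2t}{\mu^2}+\frac{\sigma_1^2+\nu_1^2t}{\mu\Delta}+\sqrt{\frac{t(\sigma_2^2+\nu_2^2t)}{\mu\Delta}} .
$$
The hard problems have convex quadratic losses. In this class, therefore, nonconvexity has no statistical cost.

### 3.6 Empirical Risk Minimizer

**Theorem 5.** Let $\kappa=\beta/\mu\ge128$, $d\ge48$ and $3\le n\le2^{-21}\kappa^2d$. There is a problem on $\mathbb R^d$ with uniformly $\beta$-smooth losses, $F(w)=\frac\mu2\|w-w^*\|^2$ and $\nabla f(w^*;z,z')\equiv0$, such that with probability at least $1/2$ every minimizer of $F_S$ has excess risk at least $\mu/8$.

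**Remark 6.** In this problem $V=0$ and $D_*$ can be arbitrarily small, yet the empirical minimizers have $\Gamma\ge\mu/2$. Thus (1) fails too, and the term $\kappa^2d$ in its threshold cannot be removed by a better analysis. On the same problem, Algorithm 2 started at distance one from $w^*$ has excess risk at most $C\mu e^{-cn/\kappa^2}$ as soon as $n\ge C\kappa^2t$.

## 4 Proofs

### 4.1 Proof of Theorem 1

We have $k\le2c_0s$. For large $C_0$, the group size $b=\lfloor m/k\rfloor$ satisfies $b\ge2$ and $b\ge m/(2k)$.

Consider any symmetric square-integrable kernel whose Hoeffding components have covariances $\Sigma_1$ and $\Sigma_2$. The components are orthogonal. Hence the kernel has covariance $2\Sigma_1+\Sigma_2$, and its U-statistic on $b$ examples has covariance
$$
\frac4b\Sigma_1+\frac{2}{b(b-1)}\Sigma_2\ \preceq\ \frac2b(2\Sigma_1+\Sigma_2). \tag{5}
$$

Let $w^*$ be a minimizer nearest to $w$. By Lemma 1, $\|w-w^*\|\le\Gamma(w)/\mu$. Write a group average as $Y=Y'+Y''$, where $Y'$ has kernel $g(w^*)$ and $Y''$ has kernel $g(w)-g(w^*)$. Then
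$$\Sigma:=\operatorname{Cov}Y\preceq2\operatorname{Cov}Y'+2\operatorname{Cov}Y''.$$
Apply the left side of (5) to $Y'$ and the right side to $Y''$. This gives
$$
\begin{aligned}
\frac{\operatorname{tr}\Sigma+s\|\Sigma\|}{k}
&\le\frac{8(\sigma_1^2+s\nu_1^2)}{kb}+\frac{8(\sigma_2^2+s\nu_2^2)}{kb^2}+\frac{4N(s)\Gamma(w)^2}{kb}\\
&\le64c_0\,\varepsilon(m,s)^2+\frac{8N(s)}m\Gamma(w)^2 .
\end{aligned}
$$
The group averages are i.i.d. with mean $\nabla F(w)$. Lemma 2 now gives the claim when $C_0$ is large enough. ∎

### 4.2 Proof of Theorem 2

Put $E=C_0\,\varepsilon(\lfloor m/2\rfloor,s+1)$. By (2), $E\le6C_0\,\varepsilon(m,s)$. By Theorem 1, with probability at least $1-e^{-s-1}$,
$$
e_0:=\|v-\nabla F(w)\|\le\Gamma(w)/100+E. \tag{6}
$$
If $r=0$, then (6) gives $\Gamma(w)\le2E$, which implies (3). From now on, condition on $v$ and assume $r>0$.

*Step 1: the tracking error.* After the algorithm stops, set $X_i=0$ and $x_i=x_{i-1}$. Let $\bar X_i$ and $Q_i$ be the conditional expectations of $X_i$ and $X_iX_i^\top$ given $\zeta_1,\dots,\zeta_{i-1}$. The point $x_i$ is determined before $\zeta_i$ is used, so
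$$
\bar X_i=\nabla F(x_i)-\nabla F(x_{i-1}),\qquad \operatorname{tr}Q_i\le\beta^2\eta^2,\qquad\|Q_i\|\le\gamma^2\eta^2 .
$$

For all real $x$ we have $e^{\psi(x)}\le1+x+x^2/2$. For $x<0$ this follows from $(1+x+x^2/2)(1-x+x^2/2)=1+x^4/4\ge1$. Hence, for each $\theta\in\mathbb R^d$,
$$
M_i(\theta)=\exp\sum_{l\le i}\Big(\psi(\lambda\langle\theta,X_l\rangle)-\lambda\langle\theta,\bar X_l\rangle-\frac{\lambda^2}2\theta^\top Q_l\theta\Big)
$$
is a nonnegative supermartingale starting at one. The same is true of $\int M_i\,d\rho_0$. By Ville's inequality, with probability at least $1-e^{-s-1}$, this integral is at most $e^{s+1}$ for all $i$.

On that event, the Donsker–Varadhan inequality gives, for all $i$ and all unit $u$,
$$
\int\log M_i\,d\rho_u\le\mathrm{KL}(\rho_u\|\rho_0)+s+1=\frac{\beta^2}{2\gamma^2}+s+1 .
$$
Also,
$$\int\theta^\top Q_l\theta\,d\rho_u=u^\top Q_lu+(\gamma/\beta)^2\operatorname{tr}Q_l\le2\gamma^2\eta^2.$$
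Dividing by $\lambda$, we obtain
$$
\sum_{l\le i}\big(\Psi_\lambda(u,X_l)-\langle u,\bar X_l\rangle\big)
\le\lambda T\gamma^2\eta^2+\frac{\beta^2/(2\gamma^2)+s+1}{\lambda}
\le2\eta\mu\sqrt{TN(s+1)} . \tag{7}
$$
The left side is odd in $u$, so (7) also bounds its absolute value. The right side equals $32r\sqrt{N(s+1)/T}$.

For large $C_1$ this is at most $r/100$, and also $\gamma\eta\le r/16$. Summing the $\bar X_l$ therefore gives
$$
|L_i(u)-\langle u,\nabla F(x_i)\rangle|\le e_0+r/100\qquad\text{for all $i$ and all unit $u$.} \tag{8}
$$
Inequalities (6) and (8) hold together with probability at least $1-2e^{-s-1}\ge1-e^{-s}$. We work on this event.

*Step 2: the case $\Gamma(w)\ge100E$.* Here $e_0\le\Gamma(w)/50$, so $0.98\,\Gamma(w)\le r\le1.02\,\Gamma(w)$. The right side of (8) is then at most $r/32$.

Whenever a step is taken, $\langle u_i,\nabla F(x_{i-1})\rangle\ge3r/32$. Smoothness of $F$ gives
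$$
F(x_i)\le F(x_{i-1})-\frac{3r\eta}{32}+\frac{\gamma\eta^2}2\le F(x_{i-1})-\frac{r\eta}{16}.
$$
If all $T$ steps were taken, $F$ would decrease by at least $r^2/\mu>\Gamma(w)^2/(2\mu)$. This contradicts Assumption 2. So the algorithm returns inside the loop, and (8) gives
$$\Gamma(w^+)\le r/8+r/32\le\Gamma(w)/4.$$

*Step 3: the case $\Gamma(w)<100E$.* Here $e_0\le2E$ and $r\le102E$. Either $w^+=w$, or (8) gives $\Gamma(w^+)\le r/8+e_0+r/100\le16E$. In both cases $\Gamma(w^+)\le100E$. This proves (3).

*Step 4: the clipped version.* Only (7) needs to be replaced. Let $\gamma=\beta$. Clipping changes $X_l$ by at most $\|X_l\|^2/\tau$, so the accumulated conditional bias has norm at most
$$T\beta^2\eta^2/\tau=\beta\eta\sqrt{T(s+1)}.$$
The conditionally centered clipped increments have norm at most $2\tau$, and their conditional second moments sum to at most $T\beta^2\eta^2$. By Lemma 3, with probability at least $1-e^{-s-1}$, all their partial sums have norm at most $C\beta\eta\sqrt{T(s+1)}$. This gives the final bound of (7) with a larger absolute constant, which is absorbed into $C_1$. ∎

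### 4.3 Proof of Theorem 3

Write $\varepsilon=\varepsilon(n,t)$. Call a run of Algorithm 1 *successful* if (3) holds.

*Step 1: the sample sizes suffice.* The hypothesis gives $K\ge2$ and
$$
\Lambda:=(K\beta^2+\gamma^2t)/\mu^2\le2n/C_2 .
$$
Since $\gamma\le\beta$, each of $KN(s)$, $N(K+t)$ and $N(3t)$ is at most $3\Lambda$.

Since $J=\lceil\log_3K\rceil$, we have $2^JJ^2\le CK$. The quantity $(2^j/b_j)(2t+j)$ is at most $2t+J$ if $t\ge J^2$, and at most $3\cdot2^JJ^2$ otherwise. In both cases $2^jN(s_j)\le C\Lambda$ for all $j\le J$.

These constants do not depend on $C_2$. So for large $C_2$, every use of Theorems 1 and 2 below meets its sample size condition, and each rounding loses at most a factor of two.

Next, $s\le4t$, $K+t\le2Kt$ and $s_j\le4jt$. By (2),
$$
\varepsilon(m,s)+\varepsilon(n_0,K+t)\le CK\varepsilon,\qquad
\varepsilon(m_j,s_j)\le Cj2^j\varepsilon,\qquad
\varepsilon(n_0,3t)\le C\varepsilon . \tag{9}
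$$

*Step 2: Phase I.* Let $E_1=\max\{C_1\varepsilon(m,s),\,C_0\varepsilon(n_0,K+t)\}$. By (9), $E_1\le CK\varepsilon$.

Every point scored in Phase I is obtained from $w_0$ by running Algorithm 1 along a subsequence of $B_1,\dots,B_K$. There are at most $2^K$ such points, and they depend only on $S_1$. Apply Theorem 1 conditionally on $S_1$. Except with probability $2^Ke^{-K-t}\le e^{-t}$, all these points satisfy
$$
0.99\,\Gamma(w)-E_1\le q(w)\le1.01\,\Gamma(w)+E_1 . \tag{10}
$$

The block $B_k$ is independent of $(S_2,B_1,\dots,B_{k-1})$, which determines $w_{k-1}$ and the outcomes of all earlier runs. So run $k$ fails with conditional probability at most $e^{-s}$. By a union bound over sets of runs, the probability that at least $K/2$ runs fail is at most $2^Ke^{-sK/2}\le e^{-t}$.

Exclude these two events. For a successful run, (3) and (10) give
$$
q(y_k)\le q(w_{k-1})/3+3E_1\le\max\{q(w_{k-1})/2,\ 18E_1\}.
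$$
The sequence $q(w_k)$ never increases, so $q(w_K)\le\max\{2^{-K/2}q(w_0),18E_1\}$. Using (10) once more,
$$
\Gamma(w_K)\le2\cdot2^{-K/2}G+CK\varepsilon . \tag{11}
$$

*Step 3: Phase II.* Condition on $S_1$ and $S_2$. A *history* before round $j$ is a list of block numbers, one for each of the rounds $J,\dots,j+1$. To every history, whether or not it occurs, associate the point obtained by forcing those selections. We have
$$\prod_{j=1}^Jb_j\le e^t,$$
because the product is $1$ if $t<J^2$, and is $2^{J(J+1)/2}\le e^{J^2}$ otherwise.

Fix a history. Its marked indices are deterministic, and its point depends only on the examples at those indices. The next $b_j$ blocks are deterministic index sets, disjoint from each other and from the marked indices. Given the marked examples, the $b_j$ runs are therefore independent. By Theorem 2, they all fail with probability at most $e^{-b_js_j}\le e^{-2t-j}$.

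Now sum over histories and rounds. Except with probability $\sum_{j\ge1}e^{-t-j}\le e^{-t}$, every round of the actual execution contains a successful run.

If $t<J^2$, each round has only one run and no comparison is made. If $t\ge J^2$, the number of outputs over all histories and rounds is at most $\sum_j\prod_{i\ge j}b_i\le2e^t$. These outputs are independent of $S_4$. Except with probability $2e^te^{-3t}\le e^{-t}$, their Phase II scores all satisfy (10) with $C_0\varepsilon(n_0,3t)$ in place of $E_1$.

Exclude these events too, and compare the selected output with a successful one. By (3) and (9), round $j$ moves from a point $w$ to a point $w'$ with
$$
\Gamma(w')\le\Gamma(w)/3+Cj2^j\varepsilon .
$$
Iterate this inequality, and use (11) together with $3^{-J}\le1/K\le1/2$:
$$
\Gamma(\hat w)\le3^{-J}\Gamma(w_K)+C\varepsilon\sum_{j\ge1}j2^j3^{1-j}\le2^{-K/2}G+C\varepsilon .
$$
The total failure probability is at most $4e^{-t}=\delta$. Since $K\ge n\mu^2/(2C_2\beta^2)$, the gradient bound follows. Assumption 2 then gives (4). ∎

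### 4.4 Proof of Corollary 1

A nonnegative $\beta$-smooth function satisfies $\|\nabla f\|^2\le2\beta f$, as one sees by taking a gradient step of size $1/\beta$. Hence $V\le2\beta F^*$. Applying the same inequality to $F-F^*$ gives $\Gamma(w_0)^2\le2\beta(F(w_0)-F^*)$. Substitute these bounds in (4), with $\gamma=\beta$ and $\sigma_j^2=\nu_j^2=V$, and use $1\le t\le n$. ∎

### 4.5 Proof of Theorem 4

We use four families of problems. In each, the loss is fixed and only $P$ depends on a vector $\theta$ with $\|\theta\|\le G$. In each,
$$F(w)=\tfrac\mu2\|w\|^2-\langle\theta,w\rangle.$$
Thus Assumption 2 holds and $\Gamma(0)\le G$. With $\hat\theta=\mu\hat w$,
$$
F(\hat w)-F^*=\|\hat\theta-\theta\|^2/(2\mu).
$$
Put $s=t/16$. Since $t\ge\log160$, we have $e^{-4s}/10>4e^{-t}=\delta$. We also use $1-p\ge e^{-2p}$ for $0\le p\le1/2$.

*(a) The first-order term.* Suppose $\nu_1>0$, and let $d=\lfloor\sigma_1^2/\nu_1^2\rfloor$. Take $z\sim\mathcal N(\theta,\nu_1^2I_d)$ and
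$$f(w;z,z')=\tfrac\mu2\|w\|^2-\tfrac12\langle w,z+z'\rangle .$$
Then $g_1(z)=(\theta-z)/2$ and $g_2=0$, so all the assumptions hold. By Lemma 4, for some $\theta$ and with probability greater than $\delta$,
$$
\|\hat\theta-\theta\|^2\ge c\min\{G^2,\ (\sigma_1^2+\nu_1^2t)/n\}.
$$

*(b) The degenerate term.* Suppose $\nu_2>0$ and $n\ge t/8$. Let $p=s/n\le1/2$ and $d=\lfloor\sigma_2^2/\nu_2^2\rfloor$. Draw $\chi\sim\mathrm{Bernoulli}(p)$ and $y\sim\mathcal N(\theta,p\nu_2^2I_d)$ independently. Let $z=(\chi,y,x)$, where $x=\chi\theta$. Define $f=\frac\mu2\|w\|^2-\langle w,H(z,z')\rangle$, with
$$
H(z,z')=\frac12\Big[\Big(1-\frac\chi p\Big)y'+\Big(1-\frac{\chi'}p\Big)y+\frac{x+x'}p\Big].
$$
The function $H$ does not depend on $\theta$. Almost surely,
$$
H-\theta=\frac12\Big[\Big(1-\frac\chi p\Big)(y'-\theta)+\Big(1-\frac{\chi'}p\Big)(y-\theta)\Big].
$$
It follows that $\mathbb E[H\mid z]=\theta$, so $g_1=0$. It also follows that $\operatorname{Cov}g_2=\frac{1-p}2\nu_2^2I_d$. All the assumptions hold.

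With probability $(1-p)^n\ge e^{-2s}$, all the $\chi_i$ vanish. Conditionally on this event, the learner sees only $n$ draws from $\mathcal N(\theta,p\nu_2^2I_d)$. By Lemma 4, for some $\theta$ and with probability at least $e^{-4s}/10>\delta$,
$$
\|\hat\theta-\theta\|^2\ge c\min\{G^2,\ t(\sigma_2^2+\nu_2^2t)/n^2\}.
$$

In the two remaining families, $z=(A,A\theta)$. Here $A$ is a random positive semidefinite matrix with $\mathbb EA=I$, whose law does not depend on $\theta$. We take
$$
f(w;z,z')=\tfrac12\big(\phi(w;z)+\phi(w;z')\big),\qquad\phi(w;z)=\tfrac\mu2\langle w,Aw\rangle-\langle A\theta,w\rangle .
$$
The gradient $\nabla\phi=A(\mu w-\theta)$ vanishes at the minimizer, so Assumption 3 holds. By Jensen's inequality, Assumption 1 holds provided that, for all unit $u$ and $x$,
$$
\mu^2\,\mathbb E\|Ax\|^2\le\beta^2,\qquad\mu^2\,\mathbb E\langle u,Ax\rangle^2\le\gamma^2 . \tag{12}
$$

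*(c) The confidence threshold.* Suppose $n\le\gamma^2t/(8\mu^2)$. Let $d=1$, $p=\mu^2/\gamma^2\le1/4$, and $A=\chi/p$ with $\chi\sim\mathrm{Bernoulli}(p)$. Then (12) holds.

With probability at least $e^{-2pn}\ge e^{-t/4}$, all the observations are zero, whatever $\theta$ is. So for one of $\theta=\pm G$, we have $|\hat\theta-\theta|\ge G$ with probability at least $e^{-t/4}/2>\delta$.

*(d) The exponential term.* Let $k=\lfloor\beta^2/\mu^2\rfloor\ge4$, and identify $\mathbb R^d$ with the tensor product of $n^2$ copies of $\mathbb R^k$. Choose a position $\ell\in\{1,\dots,n^2\}$ and a vector $\xi\in\{\pm1\}^k$, uniformly and independently. Let $A$ act as $\xi\xi^\top$ on factor $\ell$ and as the identity on the other factors. Then $\mathbb EA=I$ and $A^2=kA$, which gives the first inequality in (12).

For a unit vector $u$ and fixed $\ell$, we have $\langle u,Au\rangle=\xi^\top R\xi$. Here $R=UU^\top$, and $U$ is $u$ arranged as a matrix with rows indexed by factor $\ell$. The matrix $R$ is positive semidefinite with trace one, so
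$$
\mathbb E_\xi(\xi^\top R\xi)^2=1+2\sum_{i\ne j}R_{ij}^2\le3 .
$$
Since $\langle u,Ax\rangle^2\le\langle u,Au\rangle\langle x,Ax\rangle$, the Cauchy–Schwarz inequality gives $\mathbb E\langle u,Ax\rangle^2\le3\le\gamma^2/\mu^2$. This proves (12).

With probability at least $1/2$, the $n$ sampled positions are distinct. Condition on such $A_1,\dots,A_n$, and let $\Pi$ be the orthogonal projection onto their common kernel. Its rank is $\alpha d$, where
$$
\alpha=(1-1/k)^n\ge e^{-4n\mu^2/\beta^2}.
$$

Draw $\theta$ independently and uniformly from the sphere of radius $G$. The variable $\|\Pi\theta\|^2/G^2$ has mean $\alpha$ and second moment $\alpha(\alpha d+2)/(d+2)\le3\alpha^2$. By the Paley–Zygmund inequality, it is at least $\alpha/4$ with probability at least $3/16$.

The reflection $\theta\mapsto\theta-2\Pi\theta$ preserves the law of $\theta$, the observations, and $\|\Pi\theta\|$. At least one of $\theta$ and its reflection lies at distance $\|\Pi\theta\|$ or more from $\hat\theta$. Therefore
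$$
\Pr\big(\|\hat\theta-\theta\|^2\ge\alpha G^2/4\big)\ge\frac12\cdot\frac3{16}\cdot\frac12>\frac1{40}\ge\delta .
$$
By averaging, the same bound holds for some fixed $\theta$.

*Combining the families.* If $n<t/8$, family (c) proves the theorem. Otherwise, the largest of the bounds from (a), (b) and (d) gives the first claim. If $n\le N(t)/16$, then either $n\le\gamma^2t/(8\mu^2)$ or $n\le\beta^2/(8\mu^2)$. Family (c) or (d), respectively, gives the second claim. ∎

### 4.6 Proof of Theorem 5

There is a set $\mathcal A$ of at least $e^{d/8}$ unit vectors with pairwise distances at least one. To obtain it, greedily choose sign vectors at Hamming distance at least $d/4$, count them with Hoeffding's inequality, and normalize.

Let $\omega(x)=(\frac14-\|x\|^2)_+^2$. Its gradient is continuous and vanishes for $\|x\|\ge1/2$. For $\|x\|<1/2$, its Hessian has eigenvalues in $[-1,2]$.

Let $z=(z_a)_{a\in\mathcal A}$ consist of independent uniform signs, and set
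$$
\phi(w;z)=\frac\mu2\|w\|^2-\frac\beta4\sum_{a\in\mathcal A}z_a\,\omega(w-a),\qquad f(w;z,z')=\frac{\phi(w;z)+\phi(w;z')}2 .
$$
The supports of the summands have disjoint interiors, so $f$ is smooth with constant $\mu+\beta/2\le\beta$. Also $F(w)=\mu\|w\|^2/2$ and $\nabla f(0;z,z')=0$.

The empirical risk is coercive, and it is nonnegative on $\{\|w\|\le1/2\}$. Writing $\bar z_a$ for the sample mean of coordinate $a$, we have $F_S(a)=\mu/2-\beta\bar z_a/64$. So if some $\bar z_a\ge64/\kappa$, every empirical minimizer has norm greater than $1/2$, and hence excess risk at least $\mu/8$.

It remains to bound the probability of this event. Split the sample into $\lceil n/m\rceil$ groups of size at most $m=\lfloor\kappa^2/2^{14}\rfloor$. Since $m\ge\kappa^2/2^{15}$, the number of groups is at most $d/64+1\le d/24$.

By the Paley–Zygmund inequality and symmetry, a sum of $l\le m$ uniform signs is at least $\sqrt l/2\ge64l/\kappa$ with probability at least $3/32>e^{-3}$. Requiring this in every group gives $\Pr(\bar z_a\ge64/\kappa)\ge e^{-d/8}$. These events are independent over $a\in\mathcal A$. So at least one occurs with probability at least $1-1/e>1/2$. ∎

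## 5 Conclusion

We determined, up to an absolute constant, the dimension-free sample complexity of pairwise learning under the population PL condition and mean-square smoothness. Compared with [1], the dimension and the exponential moments are no longer needed, and the full gradient variance is replaced by its first Hoeffding projection in the leading term.

The results have limits. They concern unconstrained problems, and the algorithm needs $\beta,\gamma,\mu$ and $\delta$. The lower bounds for the threshold and the exponential term are proved for mean-square smooth losses, and the latter uses a very large dimension. We do not determine the best remainder in a fixed dimension or under uniform smoothness. We also leave open whether the refined threshold for $\gamma<\beta$ can be attained in polynomial time.

## Appendix A: Comparison with the Related Work

The table compares the two main theorems for uniformly $\beta$-smooth losses. Here $\kappa=\beta/\mu$. Absolute constants are omitted, and the last three rows treat the remaining problem parameters as fixed.

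| | Li and Liu [1] | This work |
|---|---|---|
| Algorithm | ERM (also GD and SGD under empirical PL) | Algorithm 2 |
| Sample size | $\kappa^2(d+t+\log\log(nR))$ | $\kappa^2t$ |
| Gradient at the optimum | Bernstein condition | finite variance |
| Leading term | $Vt/(\mu n)$ | $(\sigma_1^2+\nu_1^2t)/(\mu n)$ |
| Remainder | $(D_*^2t^2+\mu^2)/(\mu n^2)$ | $t(\sigma_2^2+\nu_2^2t)/(\mu n^2)+G^2e^{-cn/\kappa^2}/\mu$ |
| $\sigma_1=0$ and $V\asymp1$ | $t/n$ | $t^2/n^2$ |
| $f\ge0$ and $F^*=O(1/n)$ | $t^2/n^2$ | $t/n^2$ |
| $f\ge0$ and $F^*=0$ | $t^2/n^2$ | $e^{-cn/\kappa^2}$ |

## Appendix B: Preliminaries of Section 4

We use the following standard inequalities.

- *Ville:* a nonnegative supermartingale starting at one ever exceeds $x$ with probability at most $1/x$.
- *Donsker–Varadhan:* $\int\varphi\,d\rho\le\mathrm{KL}(\rho\|\pi)+\log\int e^\varphi d\pi$.
- *Paley–Zygmund:* $\Pr(Z\ge\mathbb EZ/4)\ge\frac9{16}(\mathbb EZ)^2/\mathbb EZ^2$ for $Z\ge0$.
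- *Bretagnolle–Huber:* $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $E$.

**Lemma 1** ([21, Theorem 2 and its proof]). If $F$ has a Lipschitz gradient and satisfies Assumption 2, then $\operatorname{dist}(w,\arg\min F)\le\Gamma(w)/\mu$ for all $w$.

**Lemma 2** ([12]; in polynomial time, [20]). There is an absolute constant $c_0\ge1$ with the following property. For $s\ge1$ and $k\ge c_0s$ there is an estimator $\hat y$, depending only on $s$ and the data, such that for any $k$ i.i.d. vectors with mean $y$ and covariance $\Sigma$, with probability at least $1-e^{-s}$,
$$
\|\hat y-y\|\le c_0\sqrt{(\operatorname{tr}\Sigma+s\|\Sigma\|)/k}.
$$

**Lemma 3** (Bernstein form of [22, Theorem 3.4]). Let $(M_i)$ be a martingale in a Hilbert space with $M_0=0$. Suppose that, almost surely, its increments have norm at most $a$ and their conditional second moments sum to at most $b^2$. Then
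$$
\Pr\Big(\max_i\|M_i\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2b^2+2ax/3}\Big).
$$

The last lemma is a standard Gaussian lower bound, which we prove in the form we need.

**Lemma 4.** Let $s,\varrho,G>0$. For every estimator $\hat\theta$ based on $n$ draws from $\mathcal N(\theta,\varrho^2I_d)$, there is a $\theta$ with $\|\theta\|\le G$ such that, with probability at least $e^{-2s}/10$,
$$
\|\hat\theta-\theta\|^2\ge\tfrac1{20}\min\{G^2,\ \varrho^2\max(d,s)/n\}.
$$

*Proof.* If $s\ge d$, take $\theta=\pm ae_1$ with $a^2=\min\{G^2,\varrho^2s/n\}$. The two sample laws have divergence at most $2s$. By the Bretagnolle–Huber inequality, under one of them the first coordinate of $\hat\theta$ has the wrong sign with probability at least $e^{-2s}/4$. On that event $\|\hat\theta-\theta\|\ge a$.

If $s<d$, draw $\theta$ uniformly from $\{\pm a\}^d$ with $a^2=\min\{G^2/d,\varrho^2/n\}$. The Bayes error for the sign of each coordinate is $\Phi(-a\sqrt n/\varrho)\ge\Phi(-1)>0.15$, where $\Phi$ is the standard normal distribution function. The fraction of wrong signs lies in $[0,1]$ and has mean above $0.15$. It is therefore at least $1/20$ with probability at least $1/10$. On that event $\|\hat\theta-\theta\|^2\ge a^2d/20$. Averaging over the prior gives a fixed $\theta$ with the same property. ∎
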